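\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\newtheorem{de}[teo]{Definition}
\newtheorem{con}[teo]{Condition}
\theoremstyle{definition}
\newtheorem{re}[teo]{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf Self-organized criticality and oscillations for Balls into Bins dynamics with a condensing reassignment rule}
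\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place $N\sim rL$ balls in $L$ bins. At every step each non-empty bin releases one ball, and the released balls are redistributed according to a canonical Gibbs measure with weights $w_k$. Assume that $w_0w_1w_2>0$ and that the weights grow at most exponentially. We prove that the invariant measure is chaotic, and we characterize the initial data for which propagation of chaos is uniform in time. There is an explicit $r_c\leq+\infty$ above which the fraction of non-empty bins is pinned at the condensation density of the reassignment rule. If $r>r_c$ and $w_k\asymp k^{-b}$ with $b>3$, the excess mass splits into order $\sqrt{L/\log L}$ piles, whose heights are uniformly distributed on the scale $\sqrt{L\log L}$. If moreover $b>5$, the stationary process is asymptotically periodic: piles are created at regular intervals of explicit length, of order $\log L$, and the rescaled number of non-empty bins converges to a sawtooth wave.
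\end{abstract}

\section{Introduction}

Conservative particle systems with parallel updates are seldom reversible, and their equilibrium usually has to be understood without a formula for the invariant measure. A basic example is the \emph{Repeated Balls into Bins} process \cite{BCNPP}, in which all the non-empty bins simultaneously send one ball to a uniformly chosen bin. Its maximum load is studied in \cite{BCNPP,LS}, its large scale limit in \cite{CP1} and its mixing time in \cite{CP3}.

Cancrini and Posta \cite{CP2} introduced the \emph{General Repeated Balls into Bins} (GRBB) process, where the released balls are redistributed by an arbitrary symmetric rule. They proved propagation of chaos on finite time intervals under a quantitative equivalence of ensembles for the rule, which they verified for the Fermi-Dirac, Maxwell-Boltzmann and Bose-Einstein statistics. Under further hypotheses they also proved that the limiting nonlinear process converges to equilibrium when there is less than one ball per bin. They left open whether chaos holds uniformly in time and for the invariant measure.

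We answer both questions when the rule is a canonical Gibbs measure with one site weights $w_k$. We assume only that $w_0,w_1,w_2$ are positive and that the weights grow at most exponentially. Our main interest is in the rules which \emph{condense}. Such a rule can spread at most about $\rho_cL$ balls evenly over $L$ bins, and for power law weights it puts the rest in a single bin \cite{GSS,Ja}. In the GRBB process the number of balls handed to the rule is the number of non-empty bins, so the dynamics itself decides on which side of the transition the rule operates. When $\rho_c<1$ this feedback has the following consequences.

\emph{A critical phase.} There is an explicit density $r_c$, finite when the critical grand canonical measure has finite variance, with the following property. For \emph{every} density $r\geq r_c$ the stationary fraction of non-empty bins converges to $\rho_c$ (Theorem~\ref{teo:1}). This is what we mean by self-organized criticality. The invariant measure is chaotic at all densities, but uniform in time propagation of chaos can fail, and we determine when it does.

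\emph{A fragmented condensate.} Let $w_k\asymp k^{-b}$ with $b>3$, and let $r>r_c$. The excess mass is then shared among order $\sqrt{L/\log L}$ bins. Their loads are asymptotically uniform between $0$ and an explicit multiple of $\sqrt{L\log L}$ (Theorem~\ref{teo:2}).

\emph{A spontaneous clock.} If in addition $b>5$, the stationary process is asymptotically periodic, with a period of order $\log L$ which we compute. The piles slowly feed the other bins, until the rule reaches the onset of condensation and creates one new pile in a single step. In the limit the only randomness left in this cycle is its phase (Theorem~\ref{teo:3}).

The onset of condensation for the canonical measure was located by Armend\'ariz, Grosskinsky and Loulakis \cite{AGL}. The scale $a$ below is theirs; what we show is that the dynamics tunes itself to it. Phases with many mesoscopic condensates are known for non-conservative zero range processes \cite{AELM}, and for product measures whose weights depend on the size of the system \cite{SEM,BCGJ}. Here mass is conserved and the weights do not depend on $L$. Rigorous mean field examples of self-organized criticality include \cite{RT,CG,JMT}. In \cite{JMT} a shift of order $\sqrt{L\log L}$ from the critical point also appears, for activated random walk with addition and loss of particles. Our system is closed, and its slow driving is supplied by its own condensate.

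The main tool in the proofs is a comparison of the bins with negatively associated queues. It is accurate on the scale $\sqrt L$ and needs no monotonicity of the rule. We also split the system into a fluid and slowly melting piles, in the spirit of the solid-liquid picture of Merle and Salez \cite{MS}. The maximum principle used for the nonlinear process is related to the self-averaging argument of Rybko and Shlosman \cite{RS}.

Section~\ref{sec:2} contains the definitions and the statements. Section~\ref{sec:3} treats general weights. In Section~\ref{sec:4} we estimate the canonical measure for power law weights, and in Section~\ref{sec:5} we study the condensed phase.

\section{Construction and main results}\label{sec:2}

For a probability measure $q$ on $\Z_+=\{0,1,\dots\}$ we write $m_q$ for its mean, $\bar q(k):=q([k,+\infty))$ for its tail, and $A(q):=1-q(0)$. The total variation distance is $\Vert\cdot\Vert$ and the stochastic order is $\preceq$. The empirical measure of $X\in\Z_+^L$ is $q^X$. The letters $c,C$ denote positive constants independent of $L$, which may change from line to line, and $L$ is always large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(L^{-p})$ for every $p$, uniformly in the times and configurations involved. Throughout, the number of balls satisfies $N/L\to r\in(0,+\infty)$.

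\subsection{The GRBB process with a Gibbs reassignment rule}

\begin{con}\label{con:1}
The weights $w_k\geq0$ satisfy $w_0w_1w_2>0$ and $\limsup_kw_k^{1/k}<+\infty$.
\end{con}

For $0\leq K\leq L$ the \emph{canonical measure} $\gamma_L^K$ gives to $B\in\Z_+^L$ a probability proportional to $\ind(\sum_xB_x=K)\prod_xw_{B_x}$.

\begin{de}
The GRBB process is the Markov chain on $\{\eta\in\Z_+^L\colon\sum_x\eta_x=N\}$ given by
\begin{equation}\label{eq:dyn}
\eta_x(t+1)=(\eta_x(t)-1)^++B_x(t+1).
\end{equation}
Here $K(t):=\sum_x\ind(\eta_x(t)>0)$ and, given the past $\cF_t$, the vector $B(t+1)$ has law $\gamma_L^{K(t)}$. We set $Q_L(t):=q^{\eta(t)}$.
\end{de}

The chain can stay still, and it can move any single ball to any bin. Thus it is ergodic and its invariant measure is symmetric.

Let $e^{\theta_c}$ be the radius of convergence of $\sum_kw_kz^k$. As $\theta\uparrow\theta_c$, the mean of the law proportional to $w_ke^{\theta k}$ increases to a limit $\rho_c\in(0,+\infty]$. For $\rho\in[0,1]$ let $\mu_\rho$ be the law of this form with mean $\rho\wedge\rho_c$. We allow $\theta=-\infty$, and $\theta=\theta_c$ when $\rho_c\leq1$. The family $\mu_\rho$ is stochastically increasing, hence $\Vert\mu_\rho-\mu_{\rho'}\Vert\leq|\rho-\rho'|$.

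\begin{de}
Let $F(q)$ be the law of $(\eta-1)^++\xi$, where $\eta\sim q$ and $\xi\sim\mu_{A(q)}$ are independent. The nonlinear process started from $q$ is obtained by iterating this step, so its law at time $t$ is $F^t(q)$.
\end{de}

The map $F$ is Lipschitz and $m_{F(q)}=m_q-(A(q)-\rho_c)^+$. The total mass lost by the nonlinear process is therefore
\[
\cL(q):=\sum_{t\geq0}\big(A(F^t(q))-\rho_c\big)^+.
\]

For a sequence $\xi_0,\xi_1,\dots$ in $\Z_+$ put
\[
W_n:=\max_{0\leq j<n}(\xi_0+\dots+\xi_j-j).
\]
This is the load of an initially empty bin which receives $\xi_{n-1},\dots,\xi_0$, in this order. When the $\xi_s$ are i.i.d.\ with law $\nu$ and $m_\nu<1$, we write $W^\nu:=\sup_nW_n$. Its law is the invariant measure of the G$_\nu$/D/1 queue, and $\PP(W^\nu>0)=m_\nu$, see \cite[Section~4]{CP2}. It has a finite moment of order $p$ if $\nu$ has one of order $p+1$ \cite{KW}.

For $\rho\leq\rho_c$ with $\rho<1$, let $\pi_\rho$ be the law of $W^{\mu_\rho}$. Its mean is \cite[Section~4]{CP2}
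\[
R(\rho):=\frac\rho2+\frac{\Var(\mu_\rho)}{2(1-\rho)},
\]
which is strictly increasing by stochastic monotonicity. Define
\[
r_c:=\lim_{\rho\uparrow\rho_c\wedge1}R(\rho),\qquad\bar\rho(r):=R^{-1}(r\wedge r_c).
\]
Then $r_c$ is finite exactly when $\rho_c<1$ and $\mu_{\rho_c}$ has finite variance. In that case $\bar\rho(r)=\rho_c$ for all $r\geq r_c$.

\begin{teo}\label{teo:1}
Assume Condition~\ref{con:1}.
\begin{enumerate}
\item[(i)] If $m_q<+\infty$, then $F^t(q)\to\pi_{\bar\rho(m_q-\cL(q))}$ as $t\to+\infty$.
\item[(ii)] For every $\epsilon>0$, every initial configuration and every $t\geq2L^2$, w.o.p.\ $\Vert Q_L(t)-\pi_{\bar\rho(r)}\Vert\leq\epsilon$. In particular, under the invariant measure any fixed number of bins are asymptotically independent with law $\pi_{\bar\rho(r)}$.
\item[(iii)] Suppose that $Q_L(0)\to q$ in probability and $m_q=r$. Then
\[
\lim_{L\to+\infty}\sup_{t\geq0}\EE\Vert Q_L(t)-F^t(q)\Vert=0
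\quad\text{if and only if}\quad\cL(q)\leq(r-r_c)^+.
\]
\end{enumerate}
\end{teo}

\begin{re}
If $\rho_c\geq1$, the criterion in (iii) always holds. This covers the Maxwell-Boltzmann ($w_k=1/k!$) and Bose-Einstein ($w_k=1$) statistics at every density. If $\rho_c<1$, the criterion fails for the start with one ball in each bin, because then $\cL(q)\geq1-\rho_c$ while $r_c>\rho_c$.
\end{re}

\subsection{The condensed phase}

\begin{con}\label{con:2}
We have $w_0>0$ and $ck^{-b}\leq w_k\leq Ck^{-b}$ for $k\geq1$, where $b>3$. Moreover $\rho_c<1$ and $r>r_c$.
\end{con}

For example, the weights $w_k=(k+1)^{-b}$ have $\rho_c<1$ for every $b>3$. Let $\sigma^2:=\Var(\mu_{\rho_c})$ and
\[
a:=\sigma\sqrt{(b-3)L\log L},\qquad
T:=\frac{(b-3)\,\sigma^2}{2(1-\rho_c)(r-r_c)}\,\log L.
\]

\begin{teo}\label{teo:2}
Assume Condition~\ref{con:2} and let $\eta$ have the invariant distribution. For every $u>0$, in probability,
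\[
\frac aL\sum_x\ind(\eta_x>ua)\to2(r-r_c)(1-u)^+,\qquad
\frac1L\sum_x\eta_x\ind(\eta_x>ua)\to(r-r_c)(1-u^2)^+.
\]
Furthermore $\log(\max_x\eta_x)/\log L\to1/2$ in probability.
\end{teo}

We say that there is an \emph{avalanche} at time $t$ if $\max_xB_x(t)\geq a/2$. Let $\tau_1<\tau_2<\dots$ be the non-negative avalanche times, and let $\{\cdot\}$ denote the fractional part.

\begin{teo}\label{teo:3}
Assume Condition~\ref{con:2} with $b>5$, and let $\chi$ be the left derivative of $R$ at $\rho_c$. For the stationary GRBB process, jointly in the sense of finite dimensional distributions,
\[
\Big(\frac{\tau_k}T\Big)_{k\geq1}\Rightarrow(V+k-1)_{k\geq1},\qquad
\Big(\frac{K(\lfloor uT\rfloor)-\rho_cL}a\Big)_{u\geq0}\Rightarrow\Big(1-\frac{\{V-u\}}\chi\Big)_{u\geq0},
\]
where $V$ is uniform on $[0,1]$. Moreover $\max_xB_x(\tau_k)/a\to1$ in probability for every $k$.
\end{teo}

\begin{re}
The value of $T$ expresses a mass balance. Piles of height $a$, created every $T$ steps and melting at speed $1-\rho_c$, hold $a^2/(2(1-\rho_c)T)=(r-r_c)L$ balls. The hypothesis $b>5$ enters only through Lemma~\ref{lem:lin}. We do not determine whether the oscillations persist for $3<b\leq5$.
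\end{re}

\section{Long time propagation of chaos}\label{sec:3}

In this section we assume only Condition~\ref{con:1}.

\subsection{Comparison with independent queues}

For a process $X(t)\in\Z_+^L$, let $W_x^n[X](t)$ be the value of $W_n$ when $\xi_s=X_x(t-s)$. Iterating \eqref{eq:dyn} gives Lindley's formula
\begin{equation}\label{eq:lind}
\eta_x(t)=\max\Big\{W_x^n[B](t),\ \eta_x(t-n)+\sum_{s<n}B_x(t-s)-n\Big\}\leq\eta_x(t-n)+W_x^n[B](t).
\end{equation}
The same formula holds for the nonlinear process.

\begin{lemma}\label{lem:lln}
Let $H\geq1$, and let $X(t)\in[0,H]$ be adapted with $\EE[X(t)|\cF_{t-1}]\leq1$. Fix $\epsilon,\delta\in(0,1)$. W.o.p., for all subintervals $\mathcal I$ of a given time interval of length $L^2$,
\[
\Big|\sum_{t\in\mathcal I}\big(X(t)-\EE[X(t)|\cF_{t-1}]\big)\Big|\leq\epsilon|\mathcal I|+HL^\delta.
\]
\end{lemma}

\begin{proof}
At $\theta=\pm\epsilon/H$ the conditional Laplace transform of each summand is at most $e^{\theta^2H}=e^{|\theta|\epsilon}$. So the bound fails for a given $\mathcal I$ with probability at most $2e^{-\epsilon L^\delta}$.
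\end{proof}

\begin{lemma}\label{lem:cmp}
Let $X_x(t)=g(B_x(t))$ for some $g\colon\Z_+\to\Z_+$. Let $W_n$ be built from independent $\xi_s$ with deterministic laws $\nu_s$. Let $f\geq0$ be bounded and non-decreasing, and let $\cH$ be an $\cF_{t-n}$-measurable set of bins. For $u>0$, the conditional probability given $\cF_{t-n}$ that
\[
q^{X(t-s)}\preceq\nu_s\ \text{ for all }s<n
\quad\text{and}\quad
\sum_{x\in\cH}f(W_x^n[X](t))\geq|\cH|\EE f(W_n)+u
\]
is at most $\exp\big(-u^2/(2|\cH|\EE[f(W_n)^2]+u\sup f)\big)$. The same holds with $\succeq$, $\leq$ and $-u$ in place of $\preceq$, $\geq$ and $+u$.
\end{lemma}

\begin{proof}
Rank the entries of $X(t-s)$, breaking ties at random. Each vector is exchangeable given the past, so the $n$ rankings are independent uniform permutations, independent of $\cF_{t-n}$. Take the deterministic vector which has exactly $\lfloor L\bar\nu_s(k)\rfloor$ entries $\geq k$ for every $k$, and let $X'(t-s)$ be its rearrangement with the same ranking as $X(t-s)$. If $q^{X(t-s)}\preceq\nu_s$, then $X(t-s)\leq X'(t-s)$ coordinatewise.

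The entries of independent uniformly permuted vectors are negatively associated \cite{JP}. In particular, for non-negative functions of disjoint sets of entries, all increasing or all decreasing, the mean of the product is at most the product of the means. For a fixed $x$ the variables $X'_x(t-s)$ are independent with laws $\preceq\nu_s$. Hence for $\theta>0$
\[
\EE\Big[\exp\Big(\theta\sum_{x\in\cH}f(W_x^n[X'](t))\Big)\Big|\cF_{t-n}\Big]\leq\big(\EE e^{\theta f(W_n)}\big)^{|\cH|},
\]
and the usual proof of Bernstein's inequality concludes. For the reversed statement use $\lceil L\bar\nu_s(k)\rceil$ and $\theta<0$. There we may assume that $\nu_s$ has finite support, as otherwise the event is empty.
\end{proof}

We use the local limit theorem in the following form, see \cite{DM}. Consider laws $\lambda$ on $\Z_+$ with variance $\sigma_\lambda^2$, such that $\lambda(0)\wedge\lambda(1)\geq c\sigma_\lambda^2$ and $\sum_k|k-m_\lambda|^{2+c}\lambda(k)\leq C\sigma_\lambda^2$. Then, uniformly in $k$ and $\lambda$, as $n\sigma_\lambda^2\to+\infty$,
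\begin{equation}\label{eq:llt}
\sqrt{2\pi n\sigma_\lambda^2}\;\lambda^{*n}(k)=e^{-(k-nm_\lambda)^2/(2n\sigma_\lambda^2)}+o(1).
\end{equation}
Note that $\gamma_L^K$ is the product measure $\mu_{K/L}^{\otimes L}$ conditioned on $\sum_xB_x=K$. We denote by $Z$ the probability of this event under the product measure.

\begin{lemma}\label{lem:one}
(a) For every $\epsilon>0$, w.o.p.\ $\Vert Q_L(t+1)-F(Q_L(t))\Vert\leq\epsilon$.

(b) Let $\rho'<\rho_c\wedge1$. There is a law $\nu$ with $m_\nu<1$ and $\bar\nu(k)\leq Ck^{-3}$ such that w.o.p.\ $q^B\preceq\nu$ under $\gamma_L^K$, uniformly in $K\leq\rho'L$.
\end{lemma}

\begin{proof}
(a) We first check the classical bound $Z=e^{-o(L)}$ (compare \cite{Ja}). We may assume that $K/L\to\rho$.

If $\rho=0$, use $Z\geq\mu_{K/L}(1)^K\mu_{K/L}(0)^{L-K}$ and $\mu_{K/L}(1)\geq cK/L$. If $0<\rho\leq\rho_c$, the first $(1-\epsilon)L$ coordinates add up to $(1-\epsilon)\rho L+o(L)$ with probability tending to one. The others can complete the sum with values in $\{0,1,2\}$, at a cost $e^{-C\epsilon L}$. If $\rho>\rho_c$, choose a large $k$ with $\mu_{\rho_c}(k)\geq e^{-\epsilon k}$. Force a fraction $(\rho-\rho_c)/(k-\rho_c)\leq1/k$ of the first $(1-\epsilon)L$ coordinates to equal $k$, at a cost $e^{-\epsilon L}$, and proceed as before.

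If $B(t+1)$ had the product law, $Q_L(t+1)$ would have conditional mean $F(Q_L(t))$. The expected distance between the two would tend to zero, since each mass has variance at most $1/L$ and $F(Q_L(t))$ has mean at most $N/L$. By the bounded differences inequality the distance would exceed $\epsilon$ with probability at most $e^{-cL}$. Dividing by $Z$ proves (a).

(b) Now $Z\geq c/\sqrt L$. This follows from \eqref{eq:llt} when $K$ is large, and from the configurations in $\{0,1\}^L$ when $K$ is bounded. So it is enough to consider the product measure. Put $\bar\nu(k):=\bar\mu_{\rho'}(k)+\epsilon k^{-3}$ for $k\geq1$, with $\epsilon$ small. For $k\leq L^{1/8}$, Hoeffding's inequality gives $\bar q^B(k)\leq\bar\nu(k)$ w.o.p. As $\mu_{\rho'}$ has an exponential tail, w.o.p.\ no entry exceeds $L^{1/8}$.
\end{proof}

\subsection{Convergence to equilibrium}

The set $\cP_r:=\{q\colon m_q\leq r\}$ is compact and $F$ maps it into itself. Let $\Gamma_r:=\{\pi_\rho\colon0\leq\rho\leq\bar\rho(r)\}$.

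\begin{lemma}\label{lem:liou}
If $q_t\in\cP_r$ and $q_{t+1}=F(q_t)$ for all $t\in\Z$, then $q_t$ is a constant element of $\Gamma_r$.
\end{lemma}

\begin{proof}
Let $\rho:=\sup_tA(q_t)$. Since $q_{t+n}(0)\geq q_t([0,n])\mu_1(0)^n$, we have $\rho<1$. Let $n\to+\infty$ in \eqref{eq:lind}. We find that $q_t$ is the law of $\sup_nW_n$ for independent $\xi_s\sim\mu_{A(q_{t-1-s})}$, so that $q_t\preceq\pi_{\rho\wedge\rho_c}$. Since $A(\pi_{\rho\wedge\rho_c})=\rho\wedge\rho_c$, this forces $\rho\leq\rho_c$. Hence all the $q_t$ have the same mean $m$.

Taking a limit of time shifts, we get an orbit $q'_t\preceq\pi_\rho$ in $\cP_m$ with $A(q'_0)=\rho$. Whenever $A(q'_t)=\rho$,
\[
\pi_\rho([0,1])\,\mu_\rho(0)=\pi_\rho(0)=q'_t(0)=q'_{t-1}([0,1])\,\mu_{A(q'_{t-1})}(0).
\]
Each factor on the right is at least the corresponding factor on the left, and $\mu_\rho(0)$ is strictly decreasing for $\rho\leq\rho_c$. Thus $A(q'_{t-1})=\rho$. By induction this holds at all negative times, so $q'_0=\pi_\rho$ and $R(\rho)\leq m\leq r$. Finally, $q_t\preceq\pi_\rho$ and $m_{q_t}\geq R(\rho)$ imply $q_t=\pi_\rho$.
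\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:1}]
We start with (ii) and write $\bar\rho=\bar\rho(r)$. If $q^{(n)}\in\cP_{r+1/n}$, every limit point of $F^n(q^{(n)})$ lies on a two sided orbit in $\cP_r$, hence in $\Gamma_r$. Together with Lemma~\ref{lem:one}(a), this shows that for every $\epsilon>0$ there is $t_0$ such that
\begin{equation}\label{eq:near}
\operatorname{dist}(Q_L(t),\Gamma_r)\leq\epsilon\quad\text{w.o.p., for every }t\geq t_0.
\end{equation}
It remains to show that the process stays near the upper end of $\Gamma_r$.

Fix $\rho'<\bar\rho$ and $\epsilon>0$, and take $\nu$ from Lemma~\ref{lem:one}(b). Choose $H$ such that $\EE(W-H)^+\leq\epsilon/2$ both for $W=W^\nu$ and for $W\sim\pi_{\bar\rho}$. Put
\[
R_t:=R\big(A(Q_L(t))\wedge\bar\rho\big),\qquad m_t^H:=\frac1L\sum_x\eta_x(t)\wedge H.
\]
The points of $\Gamma_r$ are fixed by $F$. So by \eqref{eq:near} and Lemma~\ref{lem:one}(a) we can choose $t_0$ such that for $t\geq t_0$, w.o.p., each of $m_t^H$, $m_t^{2H}$ and $R_{t+1}$ is within $\epsilon$ of $R_t$.

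Let $1\leq n\leq L^2$ and $t-n\geq t_0$. Consider the event that $K(s)\leq\rho'L$ for $t-n\leq s<t$. W.o.p.\ it has the following consequences. All the $n$ reassignments satisfy $q^B\preceq\nu$, so their entries are at most $CL^{1/3}$. By Lemma~\ref{lem:lln}, applied to $B_x\wedge CL^{1/3}$, we have $W_x^n[B](t)\leq L^{2/5}$ for all $x$. Lemma~\ref{lem:cmp} with $f=(\cdot\wedge L^{2/5}-H)^+$ then gives
\[
\sum_x\big(W_x^n[B](t)-H\big)^+\leq\epsilon L.
\]
By \eqref{eq:lind}, $(\eta_x(t)-2H)^+\leq(\eta_x(t-n)-H)^++(W_x^n[B](t)-H)^+$. Conservation of mass yields $m_t^{2H}\geq m_{t-n}^H-\epsilon$, and so
\begin{equation}\label{eq:bar}
R_t\geq R_{t-n}-3\epsilon.
\end{equation}
If $n=L^2$, Lemma~\ref{lem:lln} also shows that the second term of the maximum in \eqref{eq:lind} is negative. In this case $R_t\geq N/L-2\epsilon\geq R(\rho')-2\epsilon$.

Apply these bounds from the time following the last $s\in[t_0\vee(t-L^2),t]$ with $K(s)>\rho'L$, or on the whole interval if there is no such $s$. We obtain, w.o.p.,
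\begin{equation}\label{eq:up}
R_t\geq
\begin{cases}
(R_{t_0}\wedge R(\rho'))-4\epsilon&\text{if }t\geq t_0,\\
R(\rho')-4\epsilon&\text{if }t\geq t_0+L^2.
\end{cases}
\end{equation}
Since $\rho'$ and $\epsilon$ are arbitrary, \eqref{eq:near} and \eqref{eq:up} prove the first claim of (ii). The second follows by symmetry \cite{Sz}.

To prove (i), put $m:=m_q-\cL(q)$. By Lemma~\ref{lem:liou} the limit points of $F^t(q)$ lie in $\Gamma_m$, which settles the case $m=0$. Otherwise let $\rho'<\bar\rho(m)$. If $A(F^t(q))\leq\rho'$ for all large $t$, then \eqref{eq:lind} makes the orbit uniformly integrable. Its limit points then have mean $m>R(\rho')$, a contradiction. So $A(F^t(q))>\rho'$ infinitely often. Between such times the mean is conserved and the arrival laws are $\preceq\mu_{\rho'}$. Thus the proof of \eqref{eq:bar} applies, with expectations in place of averages over the bins. It gives $\liminf_tA(F^t(q))\geq\rho'$, and (i) follows.

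By (i), the criterion in (iii) is equivalent to $F^t(q)\to\pi_{\bar\rho}$. It is necessary by (ii). Conversely, Lemma~\ref{lem:one}(a) gives $Q_L(t)\to F^t(q)$ in probability for each fixed $t$. If $F^t(q)\to\pi_{\bar\rho}$ and $t_0$ is large, then $R_{t_0}\geq R(\rho')$ with probability tending to one. All later times are then controlled by \eqref{eq:near} and \eqref{eq:up}.
\end{proof}

\section{Power law occupancy models}\label{sec:4}

From now on Condition~\ref{con:2} is in force, and we write $\rho:=\rho_c$ and $\mu:=\mu_{\rho_c}$.

The symbol $O_*(c_L)$ denotes a random variable $X\geq0$ such that every moment of $X/c_L$ is bounded, uniformly in $L$, $K$ and $t$. The bounds may depend on $\epsilon$. If $X/c_L$ is bounded by a power of $L$, we may discard the complement of an event which holds w.o.p. It is then also enough to check $\PP(X>zc_L)\leq C_pz^{-p}$ for every $p$ and $1\leq z\leq L^c$. If $X_s=O_*(c_L)$ uniformly in $s\in\Z_+$, then $\sup_s(1+s)^{-c}X_s=O_*(c_L)$.

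Fix $\beta>1$, with $\beta>2$ if $b>5$, and $\alpha$ such that $1/(b-1)<\alpha<1/(2\beta)$. Then $\ell:=\lfloor L^\alpha\rfloor$ satisfies
\begin{equation}\label{eq:ell}
L\ell^{1-b}\leq L^{-c},\qquad L\ell^{2-b}=o(\sqrt L),\qquad\ell^\beta\leq L^{1/2-c}.
\end{equation}
We also fix $\delta>0$, sufficiently small in terms of $b,\alpha,\beta$. An entry $B_x>\ell$ is called a \emph{large batch}. For $B\sim\gamma_L^K$ define
\begin{gather*}
B_x^-:=B_x\ind(B_x\leq\ell),\qquad J:=\sum_x\ind(B_x>\ell),\qquad S:=\sum_x(B_x-B_x^-),\\
Y:=\sum_xB_x^--\rho L,\qquad\Delta:=K-\rho L=Y+S.
\end{gather*}

For $y\in\cY:=[-3\rho L/4,L^{1/2+\delta}]$ let $\lambda_y$ be the law on $\{0,\dots,\ell\}$ which is proportional to $\mu(k)e^{\theta k}$ and has mean $\rho+y/L$. For $y\notin\cY$ we use the nearest endpoint. By \eqref{eq:ell}, $-C\leq\theta\leq CL^{\delta-1/2}=o(1/\ell)$. Thus $\lambda_y\leq C\mu$, the estimate \eqref{eq:llt} applies to these laws, and
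\begin{equation}\label{eq:der}
0\leq L\,\partial_y\bar\lambda_y(k)=\frac{\Cov_{\lambda_y}(\xi,\ind(\xi\geq k))}{\Var_{\lambda_y}(\xi)}\leq Ck^{2-b}\leq Ck^{-\beta}.
\end{equation}

The threshold in the next proposition is due to \cite[Theorem~2.1]{AGL}. We need error bounds which are uniform in $K$, and we obtain them by truncation and tilting, a method also used there.

\begin{pro}\label{pro:st}
For every $\epsilon>0$ the following hold under $\gamma_L^K$, uniformly in $\rho L/2\leq K\leq L$.
\begin{enumerate}
\item[(a)] $J=O_*(1)$, $\ S\leq\Delta^++O_*(\sqrt L)$ and $\ Y\leq(1+\epsilon)a+O_*(\sqrt L)$.
\item[(b)] With probability at least $1-L^{-c}$, either $J=0$, or $J=1$, $S\geq(1-\epsilon)a$ and $|Y|\leq\epsilon a$.
\item[(c)] $\max_{1\leq k\leq\ell}k^\beta\,|\bar q^{B^-}(k)-\bar\lambda_Y(k)|=O_*(L^{-1/2})$.
\end{enumerate}
\end{pro}

\begin{proof}
We use twice the following consequence of \eqref{eq:llt}. Take between $L/2$ and $L$ i.i.d.\ variables with law $\mu_{K/L}$ or $\lambda_y$, and condition their sum to take a given value within $2\sqrt L$ of its mean. Then the law of either half of the variables has a bounded density with respect to the product law.

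\smallskip
\emph{Case $\Delta\leq2\sqrt L$.} We have $\mu_{K/L}\leq C\mu$. So, under the product law, a half contains $j$ or more large batches with probability at most $L^{-cj}$. By Bernstein's inequality, the sum of the $B_x^-$ over a half is within $O_*(\sqrt L)$ of its product mean. Using \eqref{eq:ell} we obtain $J=O_*(1)$, $\PP(J\geq1)\leq L^{-c}$ and $S=\Delta-Y=O_*(\sqrt L)$. This proves (a) and (b).

\smallskip
\emph{Case $\Delta>2\sqrt L$.} Let $P_j(y)$ be the probability that $L-j$ i.i.d.\ variables with law $\mu$ are all at most $\ell$ and add up to the integer $\rho L+y$. The function $\theta\mapsto\log\sum_{k\leq\ell}\mu(k)e^{\theta k}$ has value $o(1/L)$ and derivative $\rho+o(L^{-1/2})$ at the origin. Its second derivative is $\sigma^2+o(1)$ for $|\theta|=o(1/\ell)$. Tilting and applying \eqref{eq:llt} we get
\begin{equation}\label{eq:loc}
P_j(y)\asymp L^{-1/2}\exp\Big(-(1+o(1))\frac{y^2}{2\sigma^2L}\Big),\qquad j\leq L^\delta,\quad|y|\leq\tfrac12L^{1/2+\delta}.
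\end{equation}
Considering the configurations with $J=0$, and those with $J=1$ and $|Y|\leq\sqrt L$, we find
\begin{equation}\label{eq:Z}
Z\geq P_0(\Delta),\qquad Z\geq cL\Delta^{-b}.
\end{equation}
In particular $\PP(J\geq j)\leq CL^{b-cj}$, so $J=O_*(1)$. Likewise, by Bernstein's inequality, w.o.p.\ $|Y|\leq L^{1/2+\delta}/2$. We may therefore restrict all the events below to the range of \eqref{eq:loc}. Write $P(y):=\max_{j\leq L^\delta}P_j(y)$.

Among $j\geq1$ large batches with sum $s$, one is at least $s/j$. Hence
\begin{equation}\label{eq:JS}
\begin{split}
\PP(J=j,S=s)&\leq\frac CZ\binom Ljj\Big(\frac sj\Big)^{-b}\bar\mu(\ell+1)^{j-1}P(\Delta-s)\\
&\leq\frac CZL^{1-c(j-1)}s^{-b}P(\Delta-s).
\end{split}
\end{equation}
We first combine this with the second bound in \eqref{eq:Z}. If $S\geq\sqrt L$ then $\Delta/S\leq1+|Y|/\sqrt L$. Summing over the values of $Y$ gives, for $j\geq1$ and $u\geq0$,
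\begin{equation}\label{eq:A}
\PP(S\geq\sqrt L,\ J\geq j,\ |Y|\geq u)\leq CL^{-c(j-1)}e^{-cu^2/L}.
\end{equation}
If $S<\sqrt L$ and $Y\geq a$, then $\Delta\leq2Y$. Note that $e^{a^2/(2\sigma^2L)}=L^{(b-3)/2}$. So for $u=(1+\epsilon)a+z\sqrt L$ with $z\geq0$, including the term $J=0$,
\begin{equation}\label{eq:B}
\PP(S<\sqrt L,\ Y\geq u)\leq C\sup_{y\geq u}\frac{y^bP(y)}L\leq CL^{-c}e^{-cz^2}.
\end{equation}
As $S=\Delta-Y$, the bounds \eqref{eq:A} and \eqref{eq:B} prove (a).

We now combine \eqref{eq:JS} with the first bound in \eqref{eq:Z}. If $\Delta\leq2a$, then $\PP(0<S<\sqrt L)\leq L^{1+o(1)}\ell^{1-b}\leq L^{-c}$. If $\Delta>2a$, the same bound follows from \eqref{eq:B}. Finally, if $\Delta\leq(1-\epsilon/2)a$, then
\[
\PP(S\geq\sqrt L)\leq CL^{1-b/2}/P_0(\Delta)\leq L^{-c}.
\]
Together with \eqref{eq:A}, used with $j=2$ and with $u=\epsilon a/2$, these estimates prove (b).

\smallskip
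To prove (c), condition on the positions and the sizes of the large batches. The other $L-J$ entries are then i.i.d.\ with law $\lambda_y$, conditioned on their sum being equal to its mean, where $\rho+y/L=(\rho L+Y)/(L-J)$. W.o.p.\ $y,Y\in\cY$ and $|y-Y|\leq CJ$. Let $z\geq1$ and $k\leq\ell$. By Bernstein's inequality, the number of entries $\geq k$ in a half differs from its product mean by more than $z\sqrt Lk^{-\beta}$ with probability at most
\[
C\exp\big(-c\min\{z^2k^{b-1-2\beta},\ z\sqrt Lk^{-\beta}\}\big)\leq C\exp(-czk^c).
\]
We sum over $k$. By \eqref{eq:der}, $|(L-J)\bar\lambda_y(k)-L\bar\lambda_Y(k)|\leq CJ$, and (c) follows from \eqref{eq:ell}.
\end{proof}

To use (c) in Lemma~\ref{lem:cmp} we define, for $y\in\cY$ and $0\leq z\leq L^\delta$, two laws $\lambda_y^{\pm z}$ on $\{0,\dots,\ell\}$. For $1\leq k\leq\ell$,
\[
\bar\lambda_y^{+z}(k):=\bar\lambda_y(k)+\frac z{\sqrt L\,k^\beta},\qquad
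\bar\lambda_y^{-z}(k):=\max_{k\leq i\leq\ell}\Big(\bar\lambda_y(i)-\frac z{\sqrt L\,i^\beta}\Big)^+.
\]
Both tails are within $zL^{-1/2}k^{-\beta}$ of $\bar\lambda_y(k)$, and both increase with $y$. If the maximum in (c) is at most $z/\sqrt L$, then $\lambda_Y^{-z}\preceq q^{B^-}\preceq\lambda_Y^{+z}$. By \eqref{eq:ell}, all these laws and $\mu$ are dominated by one law $\nu$, independent of $L$, of the form
\begin{equation}\label{eq:nu}
\bar\nu(k)=\bar\mu(k)+ck^{-2\beta},\qquad m_\nu<1.
\end{equation}
The variable $W^\nu$ has finite moments of every order smaller than $2\beta-1$.

\section{Equilibrium properties of the condensed phase}\label{sec:5}

In this section the process is stationary and indexed by $t\in\Z$. We write $J_t,S_t,Y_t,\Delta_t$ for the quantities attached to $B(t)$, so that $\Delta_{t+1}=K(t)-\rho L$. By Theorem~\ref{teo:1}(ii), w.o.p.\ $|\Delta_t|\leq\epsilon L$ for each $\epsilon>0$. Thus Proposition~\ref{pro:st} applies at every step. By its part (a), w.o.p.\ $-\epsilon L\leq Y_t\leq L^{1/2+\delta}$, and $\EE[B_x^-(t)|\cF_{t-1}]=\rho+\EE[Y_t|\cF_{t-1}]/L$ is within $\epsilon$ of $\rho$.

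\subsection{The fluid and the piles}

We define the \emph{fluid} $\zeta$, the \emph{piles} $D$ and the set $\cC_t$ of bins carrying a pile by
\[
\zeta_x(t):=\sup_nW_x^n[B^-](t),\qquad D_x(t):=\eta_x(t)-\zeta_x(t),\qquad\cC_t:=\{x\colon D_x(t)>0\}.
\]
By \eqref{eq:lind}, $D_x(t)\geq0$. The fluid obeys \eqref{eq:dyn} with $B^-$ in place of $B$. A pile grows by the large batches, and it loses one ball whenever the fluid in its bin is zero. With $I_t:=|\{x\in\cC_t\colon\zeta_x(t)=0\}|$, conservation of mass reads
\begin{equation}\label{eq:bal}
\sum_x\zeta_x(t)-\sum_x\zeta_x(t-1)=I_{t-1}-S_t.
\end{equation}

From now on $n:=\lfloor\sqrt L\rfloor$ and $d:=2\ell L^\delta\leq L^{1/2-c}$. For a given $t$ put $\Sigma_x(j):=\sum_{s\leq j}B_x^-(t-s)-j$. By Lemma~\ref{lem:lln}, w.o.p.
\begin{equation}\label{eq:walk}
|\Sigma_x(j)+(1-\rho)j|\leq\epsilon j+d\qquad\text{for all }x\text{ and }0\leq j<L^2.
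\end{equation}
Applying Lindley's formula to $\zeta$ over $L^2$ steps, we deduce that w.o.p.
\begin{equation}\label{eq:mem}
\zeta_x(t)=W_x^n[B^-](t)\leq d\qquad\text{for all }x.
\end{equation}

We shall need the response of a queue to a change in its input. Let the $\xi_s$ be independent with laws $\nu_s\preceq\nu$, and let $W^{s,k}$ be $W_n$ with $\xi_s$ set equal to $k$. By summation by parts, replacing $\nu_s$ with $\nu'_s$ changes $\EE f(W_n)$ by
\begin{equation}\label{eq:resp}
\sum_{k\geq1}\big(\bar\nu'_s(k)-\bar\nu_s(k)\big)\EE\big[f(W^{s,k})-f(W^{s,k-1})\big].
\end{equation}
Put $U_s:=\max_{s\leq j<n}\sum_{s<i\leq j}(\xi_i-1)$, which is stochastically dominated by $W^\nu$. Then $W^{s,k}$ and $W^{s,k-1}$ are the states, after $s$ steps with the same arrivals, of two queues started at $U_s+k$ and $U_s+k-1$. They differ by one up to and including the first time the lower queue is empty, and they agree afterwards.

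The next lemma says that the system does not overshoot the onset of condensation.

\begin{lemma}\label{lem:top}
For every $\epsilon>0$ we have $|\cC_t|=O_*(\sqrt L)$ and $\Delta_t\leq(1+\epsilon)a+O_*(\sqrt L)$.
\end{lemma}

\begin{proof}
The number of large batches in $(t-n,t]$ is $O_*(\sqrt L)$. If $x\in\cC_t$ receives none of them, then $W_x^n[B](t)<\eta_x(t)$. By \eqref{eq:lind} and \eqref{eq:walk} this implies $\eta_x(t-n)\geq cn$, and at most $N/(cn)$ bins have this property. This proves the first claim.

Let $y:=(1+\epsilon)a$ and $1\leq z\leq L^{\delta/2}$. By Proposition~\ref{pro:st}(a),(c) and \eqref{eq:der}, with probability at least $1-C_pz^{-p}$,
\[
q^{B^-(t-s)}\preceq\nu_s:=\lambda_y^{+z(1+s)^\delta}\qquad\text{for all }s<n.
\]
If all the $\xi_s$ have law $\lambda_y$, then $\PP(W_n>0)\leq\rho+y/L$. We replace $\lambda_y$ by $\nu_s$ for $s=n-1,\dots,0$, in this order, and use \eqref{eq:resp} with $f=\ind(\cdot>0)$. Let $\vartheta_i$ be the time needed to empty a queue started at $i$ with arrival law $\lambda_y$, so that $\EE\vartheta_i\leq Ci$. The expectation in \eqref{eq:resp} is
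\[
\omega_s(k)=\sum_{i\geq0}\PP(U_s=i)\PP(\vartheta_{i+k-1}=s).
\]
Since $W^\nu$ has a finite moment of order $1+\delta$,
\[
\sum_s(1+s)^\delta\omega_s(k)\leq\sum_{i\geq0}\PP(W^\nu\geq i)\EE\big[(1+\vartheta_{i+k-1})^\delta\big]\leq Ck^\delta.
\]
The total change in $\PP(W_n>0)$ is thus at most $CzL^{-1/2}\sum_kk^{\delta-\beta}\leq CzL^{-1/2}$. Lemma~\ref{lem:cmp} with $u=z\sqrt L$ and \eqref{eq:mem} now give
\[
\sum_x\ind(\zeta_x(t)>0)\leq\rho L+y+O_*(\sqrt L).
\]
To conclude, note that $K(t)$ exceeds the left hand side by at most $|\cC_t|$.
\end{proof}

Call an event \emph{rare} if its probability is $O((\log L)^{-p})$ for every $p$. Given $\epsilon\in(0,1/2)$, call the time $t$ \emph{regular} if either $J_t=0$, or $J_t=1$ and both $S_t$ and $\Delta_t$ are within $\epsilon a$ of $a$. A regular time is an avalanche time exactly when $J_t=1$. By Proposition~\ref{pro:st} and Lemma~\ref{lem:top},
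\begin{equation}\label{eq:reg}
\{t\text{ is not regular}\}\text{ is rare},\qquad S_t\leq2a+O_*(\sqrt L).
\end{equation}

If a bin receives $i\geq1$ batches of size at least $a/2$ within $\lfloor a/4\rfloor$ consecutive steps, it ends up with at least $ia/4$ balls. Hence such a time interval contains at most $4N/a$ avalanches. In particular $\EE S_t=O(L/a)$, and the measure
\[
\cJ_L(E):=\frac aL\,\big|\{t\colon\text{there is an avalanche at time }t,\ -t/a\in E\}\big|
\]
gives mass at most $C$ to every unit interval.

\begin{proof}[Proof of Theorem~\ref{teo:2}]
\emph{The maximum.} By \eqref{eq:reg}, w.o.p.\ no batch in $[-L^2,0]$ exceeds $H:=L^{1/2+\delta}$. Let $n':=\lfloor L^{1/2+3\delta}\rfloor$. Lemma~\ref{lem:lln}, applied to $B_x\wedge H$, and \eqref{eq:lind} show that w.o.p.
\begin{equation}\label{eq:max}
\eta_x(0)=W_x^{n'}[B](0)\leq n'\qquad\text{for all }x.
\end{equation}
As $\delta$ can be taken arbitrarily small, this is the upper bound on the maximum. The lower bound follows from the first limit in the theorem.

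\smallskip
\emph{Piles come from avalanches.} For a Lipschitz function $f$ on $[0,+\infty)$ let
\[
\cN(f):=\frac aL\sum_{x\in\cC_0}f\Big(\frac{D_x(0)}a\Big).
\]
We claim that, in probability,
\begin{equation}\label{eq:pile}
\cN(f)-\int_{[0,1/(1-\rho)]}f(1-(1-\rho)u)\,\cJ_L(du)\to0.
\end{equation}
We work on the event where \eqref{eq:walk}, \eqref{eq:mem} and \eqref{eq:max} hold at $t=0$. A bin with no large batch in $(-n',0]$ is not in $\cC_0$. By exchangeability, the expected number of pairs of large batches in this interval which fall in the same bin is $\sum_{s<s'}\EE[J_sJ_{s'}]/L\leq CL^{6\delta}$. By \eqref{eq:max}, these batches contribute $o(1)$ to both terms of \eqref{eq:pile}.

Suppose that $x$ receives exactly one large batch, of size $G$ at time $-s$. Then $D_x(0)=(G+\max_{s\leq j<n'}\Sigma_x(j)-\zeta_x(0))^+$, and so
\[
\big(G-(1-\rho+\epsilon)s-2d\big)^+\leq D_x(0)\leq\big(G-(1-\rho-\epsilon)s+d\big)^+.
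\]
Such a batch can contribute only if $s\leq C(G+a)$. The expected contribution of the times which are not regular is therefore at most
\[
C\,\frac{a^2}L\,\EE\big[J_0(1+S_0/a)^2;\ 0\text{ is not regular}\big]=o(1).
\]
A regular avalanche at time $-ua$ contributes $\frac aL\big(f(1-(1-\rho)u)+O(\epsilon)\big)$ to $\cN(f)$ if $(1-\rho)u\leq1-C\epsilon$, and nothing if $(1-\rho)u\geq1+C\epsilon$. By stationarity, the remaining avalanches contribute $O(\epsilon)$ in expectation. This proves \eqref{eq:pile}.

\smallskip
\emph{The mass of the piles.} By Theorem~\ref{teo:1}(ii) and Lemma~\ref{lem:top}, $q^{\zeta(0)}\to\pi_\rho$ in probability. Apply Lemma~\ref{lem:cmp} with $\nu_s=\nu$ and $f=(\cdot\wedge d-H)^+$, where $H$ is now a large constant. It shows that w.o.p.\ $\sum_x(\zeta_x(0)-H)^+\leq\epsilon L$. Hence $L^{-1}\sum_x\zeta_x(0)\to r_c$ and $L^{-1}\sum_xD_x(0)\to r-r_c$ in probability.

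\smallskip
\emph{The rate of avalanches.} The measures $\cJ_L$ are tight for the vague topology. A limit point $\cJ$ is a stationary random measure giving mass at most $C$ to unit intervals; in particular it has no fixed atoms. Put $\varphi(u):=(1-(1-\rho)u)^+\ind(u\geq0)$. By \eqref{eq:pile} with $f(u)=u$, stationarity and Fubini's theorem, almost surely
\[
\int\varphi(u-t)\,\cJ(du)=r-r_c\qquad\text{for almost every }t\in\mathbb R.
\]
The measure $2(1-\rho)(r-r_c)\,du$ solves the same equation. The Fourier transform of $\varphi$ has no real zeros, because $\int\varphi>0$ and $\int_0^1(1-u)\sin(\theta u)\,du=(\theta-\sin\theta)/\theta^2$. By Wiener's Tauberian theorem \cite[Chapter~9]{Ru}, a bounded function which is orthogonal to all the translates of $\varphi$ vanishes. Applying this to mollifications of the difference of the two solutions, we get $\cJ(du)=2(1-\rho)(r-r_c)\,du$. Therefore
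\begin{equation}\label{eq:N}
\cN(f)\to2(r-r_c)\int_0^1f(u)\,du\qquad\text{in probability.}
\end{equation}
Since $0\leq\eta_x(0)-D_x(0)\leq d=o(a)$, the two limits in the theorem follow by approximation from above and below with Lipschitz functions.
\end{proof}

\subsection{Periodicity of the avalanches}

We first show that the piles feed the fluid at the constant rate
\[
v:=\frac aT=2(1-\rho)(r-r_c)\frac La.
\]

\begin{lemma}\label{lem:flux}
We have $\max_{|t|\leq(\log L)^2}|I_t/v-1|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\cH:=\{x\colon\eta_x(-2n)>\epsilon a\}$, so that $|\cH|\leq N/(\epsilon a)$. Since $n=o(a)$, by \eqref{eq:mem} w.o.p.\ $\cH\subseteq\cC_t$ for all the times considered. The set $\cC_t$ grows only through large batches, and there are $O_*((\log L)^2)$ of them in this time interval. We use Theorem~\ref{teo:2} at time $-2n$, and \eqref{eq:N} with $f=1$ at the beginning of the interval. With probability tending to one, $|\cH|$ and all the $|\cC_t|$ are then $(2(r-r_c)+O(\epsilon))L/a$.

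W.o.p.\ each $q^{B^-(s)}$ lies between $\lambda_{-\epsilon L}^{-z}$ and $\lambda_{L^{1/2+\delta}}^{+z}$, where $z=L^\delta$. These two laws have mean $\rho+O(\epsilon)$ and are dominated by $\nu$, so for either of them $\PP(W_n>0)=\rho+O(\epsilon)$. Apply Lemma~\ref{lem:cmp} to $\cH$, with $f=\ind(\cdot>0)$ and $u=\epsilon L/a$. W.o.p.\ the number of $x\in\cH$ with $\zeta_x(t)=0$ is $(1-\rho)|\cH|+O(\epsilon L/a)$, and the lemma follows.
\end{proof}

From now on $b>5$ and $\beta>2$. For $y\in\cY^n$ let $\cM(y):=L\EE W_n$, where the $\xi_s\sim\lambda_{y_s}$ are independent. The centred mass of the fluid is
\[
M_t:=\sum_x\zeta_x(t)-\cM(0).
\]
For a bounded sequence $X$ put $[X]_t:=\sup_{s\geq0}|X_{t-s}|/(1+s)$, and note that $[X]_{t-s}\leq(1+s)[X]_t$.

\begin{lemma}\label{lem:lin}
There is a positive integer valued random variable $\Theta$, whose law does not depend on $L$, with $\PP(\Theta=1)>0$, $\EE\Theta=\chi$ and $\EE\Theta^2<+\infty$, such that the following holds. With $h_s:=\PP(\Theta>s)$, for every $\epsilon>0$,
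\[
\Big|M_t-\sum_{s\geq0}h_sY_{t-s}\Big|\leq\epsilon[Y]_t+O_*(\sqrt L).
\]
\end{lemma}

\begin{proof}
\emph{The kernel.} For $f(w)=w$ the expectation in \eqref{eq:resp} is $\kappa_s(k):=\PP(W^{s,k}>W^{s,k-1})$. This event implies $\sum_{i<s}(\xi_i-1)+k+U_s\geq1$. Let $\kappa_s^*(k)\geq\kappa_s(k)$ be the probability of the latter event when all the laws are $\nu$ and $n=\infty$.

The law $\nu$ has a finite moment of some order larger than $4$. So $\PP(\sum_{i<s}(\xi_i-1)\geq-cs)\leq Cs^{-2-c}$ by the Marcinkiewicz-Zygmund inequality, and $\EE[(W^\nu)^2]<+\infty$. It follows that
\begin{equation}\label{eq:kap}
\sum_s(1+s)^j\kappa_s^*(k)\leq Ck^{1+j}\qquad\text{for every real }j\in[0,1].
\end{equation}
By \eqref{eq:der} and \eqref{eq:resp},
\[
0\leq\partial_{y_s}\cM(y)=\sum_kL\,\partial_y\bar\lambda_{y_s}(k)\,\kappa_s(k)\leq h_s^*:=C\sum_kk^{2-b}\kappa_s^*(k),
\]
and $\sum_s(1+s)h_s^*<+\infty$ because $b>5$.

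Let $L\to+\infty$ with $\max_s|y_s|=o(L)$. By dominated convergence, $\partial_{y_s}\cM(y)$ tends to
\[
h_s:=\sum_{k\geq1}\tilde\mu(k)\kappa_s^\mu(k),\qquad\tilde\mu(k):=\frac{\Cov_\mu(\xi,\ind(\xi\geq k))}{\sigma^2},
\]
where $\kappa_s^\mu$ is computed with all the laws equal to $\mu$ and $n=\infty$. Note that $\tilde\mu$ is a probability measure on $\{1,2,\dots\}$. By the description following \eqref{eq:resp}, $h_s=\PP(\Theta>s)$, where $\Theta-1$ is the time needed to empty a queue with arrival law $\mu$ started at $U_0+\tilde\xi-1$, with $\tilde\xi\sim\tilde\mu$ independent.

Thus $\PP(\Theta=1)=\PP(U_0=0)\tilde\mu(1)>0$, and $\EE\Theta^2<+\infty$ since $h_s\leq h_s^*$. The same computation for the laws $\mu_{\rho'}$, with $\rho'\uparrow\rho$, gives $\sum_sh_s=\chi$. We have also shown that for every $\epsilon>0$ there is $\epsilon'>0$ such that, for large $L$ and $y\in[-\epsilon'L,L^{1/2+\delta}]^n$,
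\begin{equation}\label{eq:det}
\Big|\cM(y)-\cM(0)-\sum_{s<n}h_sy_s\Big|\leq\epsilon\max_{s<n}\frac{|y_s|}{1+s}.
\end{equation}

\emph{Random input.} The sequence $Y$ depends on the fluid, so we compare with a finite family of deterministic inputs. Let $e_t:=M_t-\sum_sh_sY_{t-s}$. We claim that, with $C_0$ independent of $\epsilon$,
\begin{equation}\label{eq:box}
\PP\big([Y]_t\leq\Lambda,\ |e_t|>C_0\epsilon\Lambda\big)\leq C_pz^{-p},\qquad\Lambda=z\sqrt L,\quad z\geq1.
\end{equation}
Since $|e_t|\leq CL$, we may suppose that $z\leq L$. We may also suppose that $z$ is large.

Choose $s_0$ with $\sum_{s\geq s_0}(1+s)h_s\leq\epsilon$. Consider the box of all $y\in[-\epsilon'L,L^{1/2+\delta}]^n$ with $|y_s|\leq(1+s)\Lambda$ for every $s$. Cut its first $s_0$ sides into pieces of length at most $\epsilon\Lambda$. The number of resulting boxes is bounded in terms of $\epsilon$. W.o.p., if $[Y]_t\leq\Lambda$, then $(Y_{t-s})_{s<n}$ lies in one of them. Fix such a box, with extreme corners $y^-\leq y^+$.

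Put $z_s:=z^{\delta/2}(1+s)^\delta\leq L^\delta$. By Proposition~\ref{pro:st}(c), outside an event of probability $C_pz^{-p}$, membership of the box implies
\[
\lambda_{y_s^-}^{-z_s}\preceq q^{B^-(t-s)}\preceq\lambda_{y_s^+}^{+z_s}\qquad\text{for all }s<n.
\]
By \eqref{eq:resp} and \eqref{eq:kap}, for these two sequences of laws $L\EE W_n$ differs from $\cM(y^\pm)$ by at most
\[
Cz^{\delta/2}\sqrt L\sum_kk^{1+\delta-\beta}\leq\epsilon\Lambda.
\]
Truncating $W_n$ at $\sqrt L$ changes $L\EE W_n$ by at most $\sqrt L\,\EE[(W^\nu)^2]\leq\epsilon\Lambda$. We apply Lemma~\ref{lem:cmp} with $f=\cdot\wedge\sqrt L$ and $u=\epsilon\Lambda$, and recall \eqref{eq:mem}. Outside a further event of probability $C_pz^{-p}$,
\[
\cM(y^-)-3\epsilon\Lambda\leq\sum_x\zeta_x(t)\leq\cM(y^+)+3\epsilon\Lambda.
\]
Moreover $\sum_{s<n}h_s(y_s^+-y_s^-)\leq(\chi+2)\epsilon\Lambda$ and $\sum_{s\geq n}h_s|Y_{t-s}|\leq\epsilon\Lambda$. With \eqref{eq:det} this proves \eqref{eq:box}.

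Summing \eqref{eq:box} over $\Lambda=2^iz\sqrt L$, $i\geq0$, gives $|e_t|\leq2C_0\epsilon[Y]_t+O_*(\sqrt L)$.
\end{proof}

We now invert this relation. Let $g_i$ be the probability that the renewal process started at $0$, with steps distributed as $\Theta$, visits $i$. Since $\PP(\Theta=1)>0$, the renewal theorem gives
\begin{equation}\label{eq:ren}
g_0=1,\qquad g_i\to1/\chi,\qquad\inf_ig_i>0.
\end{equation}

\begin{lemma}\label{lem:inv}
We have $\sum_j\sup_{i\geq j}|g_i-1/\chi|<+\infty$ and, for every $\epsilon>0$,
\begin{equation}\label{eq:inv}
\Big|\Delta_t-\frac{M_{t-1}}\chi+\sum_{i\geq1}\Big(g_i-\frac1\chi\Big)S_{t-i}\Big|\leq\epsilon(|M_{t-1}|+a)+O_*(\sqrt L).
\end{equation}
Furthermore the variables $M_0/a$ are tight.
\end{lemma}

\begin{proof}
The function $\hat h(z):=\sum_sh_sz^s=(1-\EE z^\Theta)/(1-z)$ has no zeros in the closed unit disc. By Wiener's lemma \cite[Chapter~11]{Ru}, the Taylor coefficients $\tilde h_s$ of $1/\hat h$ are absolutely summable. So are those of its derivative $-\hat h'/\hat h^2$, because $\EE\Theta^2<+\infty$. Thus $\sum_s(1+s)|\tilde h_s|<+\infty$. Comparing generating functions we find $g_i=\sum_{s\leq i}\tilde h_s$, which gives the first claim.

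With $e$ as in the previous proof, $Y=\tilde h*(M-e)$ and $[e]_t\leq\epsilon[Y]_t+O_*(\sqrt L)$. Convolution with $\tilde h$ is bounded for $[\,\cdot\,]_t$. For small $\epsilon$ we thus get $[Y]_t\leq C[M]_t+O_*(\sqrt L)$, and then
\[
|Y_t-(\tilde h*M)_t|\leq C\epsilon[M]_t+O_*(\sqrt L).
\]
By \eqref{eq:bal}, \eqref{eq:reg} and Lemma~\ref{lem:top}, we have $I_t=O_*(\sqrt L)$ and $|M_t-M_{t-1}|\leq2a+O_*(\sqrt L)$. The $L^p$ maximal ergodic inequality for these stationary increments gives $[M]_t\leq|M_{t-1}|+4a+O_*(\sqrt L)$. Summing by parts,
\[
(\tilde h*M)_t=\frac{M_t}\chi-\sum_{i\geq0}\Big(g_i-\frac1\chi\Big)(S_{t-i}-I_{t-i-1}).
\]
Since $\Delta_t=Y_t+S_t$, $g_0=1$ and $M_t+S_t=M_{t-1}+I_{t-1}$, we obtain \eqref{eq:inv}.

To prove tightness, take $\epsilon=1/(2\chi)$ in \eqref{eq:inv}. Outside a rare event, $t$ is regular, $I_{t-1}\leq a$, $\Delta_t\leq2a$ and
\[
\Big|\Delta_t-\frac{M_{t-1}}\chi\Big|\leq\frac{|M_{t-1}|}{2\chi}+Ca.
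\]
For a suitable constant $C_1$ this gives $M_{t-1}\leq C_1a$. It also shows that $M_{t-1}\leq-C_1a$ implies $\Delta_t<0$, and hence $S_t=0$. Let $\psi(m):=(-m-(C_1+2)a)^+$. By \eqref{eq:bal}, outside the same rare event,
\[
\psi(M_t)-\psi(M_{t-1})\leq-I_{t-1}\ind\big(M_{t-1}\leq-(C_1+3)a\big).
\]
Both sides are always $O_*(a)$ in absolute value, and the left hand side has mean zero by stationarity. Therefore $\EE[I_{t-1};M_{t-1}\leq-(C_1+3)a]=o(v)$. By Lemma~\ref{lem:flux}, $\PP(M_{t-1}\leq-(C_1+3)a)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:3}]
Fix $u_0>0$. Below, $o(1)$ denotes a term which tends to zero in probability, uniformly in $0\leq t\leq u_0T$.

This interval contains $O(\log L)$ times. So with probability tending to one they are all regular, and the maximum over them of terms $O_*(\sqrt L)$, divided by $a$, is $o(1)$. By \eqref{eq:bal} and Lemma~\ref{lem:flux},
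\[
\frac{M_{t-1}}a=\frac{M_{-1}}a+\frac tT-\sum_{0\leq s<t}\frac{S_s}a+o(1).
\]
Since $\EE S_s=O(v)$, Lemma~\ref{lem:inv} shows that $\max_t|M_{t-1}|/a$ is tight. The contribution of negative times to the sum in \eqref{eq:inv} is at most $\sum_{j\geq1}S_{-j}\sup_{i\geq j}|g_i-1/\chi|$, whose mean is $O(v)=o(a)$. Put $V_L:=\chi-M_{-1}/a$, a tight sequence. As $\epsilon$ is arbitrary, \eqref{eq:inv} becomes
\begin{equation}\label{eq:saw}
\frac{\Delta_t}a=1+\frac1\chi\Big(\frac tT-V_L\Big)-\sum_{0\leq s<t}g_{t-s}\frac{S_s}a+o(1).
\end{equation}
By Lemma~\ref{lem:top} we always have $\Delta_t/a\leq1+o(1)$. By \eqref{eq:reg}, at avalanche times both $\Delta_t/a$ and $S_t/a$ equal $1+o(1)$, and at the other times $S_t=0$.

Up to time $\tau_1$ the sum in \eqref{eq:saw} vanishes. An avalanche cannot occur before the right hand side is close to $1$, and it must occur before the right hand side exceeds $1$ by a fixed amount. Since $u_0$ is arbitrary, $\tau_1/T=V_L+o(1)$.

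Suppose that $\tau_j/T=V_L+j-1+o(1)$ for all $j\leq k$. By \eqref{eq:ren} and \eqref{eq:saw},
\begin{equation}\label{eq:cyc}
\frac{\Delta_t}a=1+\frac{t-\tau_k}{\chi T}-g_{t-\tau_k}+o(1),\qquad\tau_k<t\leq\tau_{k+1}.
\end{equation}
As $\inf_ig_i>0$, with probability tending to one the next avalanche takes at least $cT$ steps. After that many steps $g_{t-\tau_k}=1/\chi+o(1)$, and the argument used for $\tau_1$ gives $(\tau_{k+1}-\tau_k)/T=1+o(1)$. By induction, $\tau_k/T=V_L+k-1+o(1)$ for every $k$.

Let $V\geq0$ be a limit in law of $V_L$. By stationarity, the waiting time for the first avalanche from time $\lfloor uT\rfloor$ on has the law of $\tau_1$. So for all but countably many $u>0$, $V$ has the same law as
\[
(V-u)\ind(V\geq u)+\{V-u\}\ind(V<u).
\]
Letting $u\to+\infty$ shows that $V<1$ almost surely. The law of $V$ is then invariant under a dense set of rotations of $[0,1)$, so it is uniform.

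In particular, for a fixed $u$, almost surely $V-u\notin\Z$. The limit of $K(\lfloor uT\rfloor)-\rho L=\Delta_{\lfloor uT\rfloor+1}$ now follows from \eqref{eq:saw} and \eqref{eq:cyc}. The last claim holds because at a regular avalanche time $\max_xB_x(t)=S_t$.
\end{proof}

\end{document}
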